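\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\HH{{\mathcal H}}
\DeclareMathOperator{\Ber}{Ber}

\title{Growth thresholds for superadditive divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A divergence is superadditive if it satisfies one half of the chain rule of relative entropy. By a theorem of Lacker, this is the dual form of acceptance consistency of a law invariant convex risk measure. We study how fast such divergences can grow, by comparing them with $f$-divergences whose generators are finite on $[0,\infty)$ and superlinear. Three explicit conditions characterize the $f$-divergences lying within constant factors of a superadditive divergence, and the fastest growth they allow is $x\exp(C\sqrt{\log x})$. An $f$-divergence is dominated by a superadditive divergence which is finite on bounded densities if and only if its nonnegative generator satisfies $f(1+t)=O(t^2)$ and $\int_1^\infty f(x)x^{-3}dx<\infty$; this narrowly excludes $\chi^2$. For $p,q>1$, a superadditive divergence fits between the power divergence of order $p$ and a multiple of that of order $q$ exactly when $p+1/q<2$. On the dual side, an acceptance consistent law invariant convex risk measure which is finite on $L^2$ must let any sure loss be offset by a large enough gain on any event of positive probability. This can be avoided on $L^r$ for every $r>2$, and an integral test settles the question for Orlicz hearts.
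\end{abstract}

\maketitle

\section{Introduction}

This paper studies the possible size of the superadditive divergences introduced by Lacker \cite{lacker}, whose conventions we keep. Thus $(\Omega,\F,P)$ is a nonatomic standard Borel probability space, and random variables represent losses. A \emph{risk measure} is a convex nondecreasing map $\rho:L^\infty\to\R$ with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c\in\R$. If $\rho$ is law invariant, it can be applied to the conditional law of $X$ given a $\sigma$-field $\G\subset\F$, and the result is denoted $\rho(X|\G)$. We call $\rho$ \emph{acceptance consistent} if $\rho(X)\le\rho(\rho(X|\G))$ for all $X$ and $\G$.

A law invariant risk measure induces a \emph{divergence}, defined for probability measures $\nu,\mu$ on any Polish space by
\[
\alpha(\nu|\mu)=\sup_{h}\left(\int h\,d\nu-\rho_\mu(h)\right).
\]
Here $h$ is bounded and measurable, and $\rho_\mu(h)=\rho(h(X))$ for any $X$ with law $\mu$. The divergence is \emph{superadditive} if
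\begin{align}
\alpha\left(\nu(dx)K^\nu_x(dy)\,|\,\mu(dx)K^\mu_x(dy)\right)\ge\alpha(\nu|\mu)+\int\alpha(K^\nu_x|K^\mu_x)\,\nu(dx) \label{eq:super}
\end{align}
on every product of two Polish spaces. Under a technical condition, recalled in Section \ref{se:sandwich}, Lacker proved that this is equivalent to acceptance consistency. Relative entropy $H$ satisfies \eqref{eq:super} with equality, and by the theorem of Kupper and Schachermayer \cite{ks} it is essentially alone in doing so. Lacker found few examples of the inequality, and concluded that they do not go far beyond perturbations of relative entropy.

We ask how large a superadditive divergence can be. The $f$-divergences provide a scale. By a \emph{generator} we always mean a continuous convex function $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$ and $f(x)/x\to\infty$ as $x\to\infty$, and we set
\[
D_f(\nu|\mu)=\int f\left(\frac{d\nu}{d\mu}\right)d\mu\ \text{ if }\nu\ll\mu,\qquad D_f(\nu|\mu)=\infty\ \text{ otherwise}.
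\]
The basic examples are $f_1(x)=x\log x-x+1$, which gives $H$, and the power generators
\begin{align}
f_p(x)=\frac{x^p-1-p(x-1)}{p(p-1)},\qquad p>1, \label{eq:power}
\end{align}
with $2D_{f_2}=\chi^2$. For $\nu\ll\mu$ on a product of $n$ Polish spaces, let $\nu_k(\cdot|x_{<k})$ and $\mu_k(\cdot|x_{<k})$ be the conditional laws of the $k$th coordinate given the earlier ones, and put
\[
S_g(\nu|\mu)=\sum_{k=1}^n\int D_g\big(\nu_k(\cdot|x_{<k})\,\big|\,\mu_k(\cdot|x_{<k})\big)\,\nu(dx).
\]
Write $g\prec f$ if $S_g(\nu|\mu)\le D_f(\nu|\mu)$ for all $n$ and all such $\nu,\mu$. We first show that $g\prec f$ holds if and only if some superadditive divergence $\alpha$ satisfies $D_g\le\alpha\le D_f$. The question therefore has a second reading: which sums of conditional divergences are controlled by a joint divergence, uniformly in the number of steps? There are three thresholds, according to how closely $\alpha$ is required to follow $D_g$.

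Suppose first that $\alpha$ must be within constant factors of a single $D_f$. Theorem \ref{th:equiv} gives necessary and sufficient conditions on $f$. The one which limits growth is
\[
x\,f(f(x))=O\big(f(x)^2\big),\qquad x\to\infty.
\]
It admits $x(\log x)^p$ for every $p\ge1$ and $x\exp(a\sqrt{\log x})$ for every $a>0$, but it forces $f(x)\le x\exp(C\sqrt{\log x})$ for large $x$.

Suppose next that $\alpha$ need only dominate $D_g$ and be finite on bounded densities. By Theorem \ref{th:dom}, this is possible if and only if
\[
g(1+t)=O(t^2)\ \text{ as }t\to0,\qquad\text{and}\qquad\int_1^\infty\frac{g(x)}{x^3}\,dx<\infty.
\]
When $g$ is $C^2$ on $(0,\infty)$ and $xg''(x)$ is nondecreasing, we also obtain the exact formula
\begin{align}
\sup\left\{S_g(\nu|\mu):n\ge1,\ \nu\le M\mu\right\}=(M-1)\int_M^\infty\frac{g(x)}{x(x-1)^2}\,dx,\qquad M>1. \label{eq:exact}
\end{align}
The right side is $\log M$ for relative entropy and is infinite for $\chi^2$. Between these two regimes lie the power divergences: for $p,q>1$, Theorem \ref{th:power} shows that $f_p\prec Cf_q$ for some $C$ exactly when $p+1/q<2$. In particular, there are superadditive divergences lying between two power divergences, and these are far from relative entropy.

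The obstruction at $\chi^2$ applies to every acceptance consistent risk measure, and it takes the form of a moment condition. The expectation is acceptance consistent and finite on $L^1$, but it lets an arbitrarily unlikely gain offset any sure loss, provided the gain is large enough. The entropic risk measure does not have this defect, but it requires exponential moments. Theorem \ref{th:orlicz} finds how many moments are really needed. An acceptance consistent law invariant risk measure without the defect can be finite on the Orlicz heart of a Young function $\Phi$ if and only if
\[
\int^\infty\frac{x}{\Phi(x)}\,dx<\infty.
\]
Thus it can be finite on $L^r$ for any $r>2$, but not on $L^2$.

The closest earlier result is the sufficient condition for exact superadditivity of an $f$-divergence in \cite[Section 5.2]{lacker}; Proposition \ref{pr:exact} shows that among our generators only the multiples of $f_1$ have that property. The inequality opposite to $f\prec Cf$ is known for squared Hellinger distance \cite{jayram,fhqr}. Cruz, Calmon and Yu \cite{ccy} and Kontorovich \cite{kontorovich} have recently classified $f$-divergences by their behavior when both measures are products, whereas here the dependence between coordinates is essential. Beiglb\"ock, Pesenti and Sylvestre \cite{bps} escape the Kupper--Schachermayer theorem in another way, by weakening law invariance. Formula \eqref{eq:exact} extends Solomonoff's bound on Bayesian prediction error \cite{solomonoff,hutter} to losses larger than relative entropy. To our knowledge, the three thresholds, this formula and the moment condition are new.

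Several of the ideas used are classical. The function $U$ of Theorem \ref{th:sandwich} comes from Burkholder's method \cite{burkholder}, and the decomposition used to build a risk measure from it is the usual one for $\Phi$-entropies \cite{chafai}. Obtaining one-sided consistency from a worst case over a family of criteria is reminiscent of cautious expected utility \cite{dillenberger,cdo}. The extremal martingales for \eqref{eq:exact} drift and then make a single jump, like those of Dubins and Gilat \cite{dg}. The scale $\exp(\sqrt{\log x})$ is familiar from the comparison of $\ell(x\ell(x))$ with $\ell(x)$ for slowly varying $\ell$ \cite{bs}.

Section \ref{se:sandwich} characterizes the relation $g\prec f$. Section \ref{se:constant} treats superadditivity up to a constant. Section \ref{se:chi}, which does not depend on Section \ref{se:constant}, establishes the threshold at $\chi^2$ and the moment condition. Section \ref{se:examples} discusses power divergences and other examples.

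\section{Superadditive divergences between two $f$-divergences} \label{se:sandwich}

A \emph{density} is a random variable $Z\ge0$ with $\E Z=1$. For a generator $f$, let
\[
\rho^f(X)=\sup_{Z\text{ a density}}\E[ZX-f(Z)].
\]
This is an optimized certainty equivalent \cite{bt}, and its divergence is $D_f$ \cite[Section 5.2]{lacker}. A divergence is \emph{simplified} if, on the space $[0,1]$, its defining supremum can be restricted to continuous functions. This ensures that the integrand in \eqref{eq:super} is measurable, and as in \cite{lacker} we include it in the definition of superadditivity. We will use the following facts.

\begin{theorem}[Proposition 2.6 and Theorems 2.2, 2.13 and 3.5 of \cite{lacker}] \label{th:lacker}
Let $\rho$ be a law invariant risk measure with divergence $\alpha$.
\begin{enumerate}
\item $\rho(X)=\sup_{Q\ll P}(\E^Q[X]-\alpha(Q|P))$, and $\alpha(\nu K|\mu K)\le\alpha(\nu|\mu)$ for every kernel $K$.
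\item If $\rho(X_n)\to\rho(X)$ for every uniformly bounded sequence with $X_n\to X$ a.s., then $\alpha$ is simplified.
\item If $\alpha$ is simplified, then it is superadditive if and only if $\rho$ is acceptance consistent.
\end{enumerate}
\end{theorem}

It is convenient to write $S_g$ in terms of martingales. Let $Z_k$ be the density of $\nu$ with respect to $\mu$ on the $\sigma$-field of the first $k$ coordinates. Then $(Z_k)$ is a nonnegative $\mu$-martingale with $Z_0=1$, and
\begin{align}
S_g(\nu|\mu)=\E^\mu\sum_{k=1}^nZ_{k-1}\,g(Z_k/Z_{k-1}), \label{eq:mart}
\end{align}
where terms with $Z_{k-1}=0$ are zero. Every finitely valued nonnegative martingale starting at $1$ arises in this way: take $\mu$ to be the law of $(Z_1,\ldots,Z_n)$ and $\nu(dx)=x_n\,\mu(dx)$.

\begin{theorem} \label{th:sandwich}
For generators $f$ and $g$, the following are equivalent:
\begin{enumerate}
\item $g\prec f$.
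\item There is a superadditive divergence $\alpha$ with $D_g\le\alpha\le D_f$.
\item There is an acceptance consistent law invariant risk measure $\rho$ with $\rho^f\le\rho\le\rho^g$.
\item There are a continuous convex $U:[0,\infty)\to\R$ with $U(1)=0$ and $U\le f$, and a function $b:(0,\infty)\to\R$, such that
\begin{align}
U(y)-U(z)-b(z)(y-z)\ge z\,g(y/z),\qquad y\ge0,\ z>0. \label{eq:bellman}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
($1\Rightarrow4$) For $z>0$ define
\[
U(z)=\inf\E\Big[f(Z_n)-\sum_{k=1}^nZ_{k-1}\,g(Z_k/Z_{k-1})\Big],
\]
where the infimum is over all $n$ and all finitely valued, strictly positive martingales with $Z_0=z$. Constant martingales give $U\le f$, and then (1) gives $U(1)=0$. Let $Y>0$ take two values and have mean $z$. Take a first step from $z$ to $Y$, and continue with arbitrary martingales from the two values of $Y$, padding the shorter one with constant steps. This shows
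\begin{align}
U(z)\le\E[U(Y)-z\,g(Y/z)]. \label{eq:dpp}
\end{align}
The case $z=1$ implies $U>-\infty$ everywhere. Set $\Delta(y)=U(y)-U(z)-zg(y/z)$. Then \eqref{eq:dpp} says that $\Delta(y_1)/(y_1-z)\le\Delta(y_2)/(y_2-z)$ for $0<y_1<z<y_2$. Any number $b(z)$ separating these two families of slopes satisfies \eqref{eq:bellman} for $y>0$. Since $g\ge0$, the function $U$ has a supporting line at every point and is convex. As $U\le f$, it has a finite limit at $0$, and \eqref{eq:bellman} extends to $y=0$.

($4\Rightarrow3$) For $z>0$ put $U_z(w)=(U(zw)-U(z))/z-b(z)(w-1)$. By \eqref{eq:bellman} we have $U_z\ge g$, so $U_z$ is a generator. Define
\begin{align}
\rho(X)=\sup_{z>0}\rho^{U_z}(X)=\sup_{z>0}\ \sup_{Z}\left(\E[ZX]-\frac{\E[U(zZ)]-U(z)}{z}\right), \label{eq:rho}
\end{align}
where $Z$ ranges over densities with $U(zZ)$ integrable. This is a law invariant risk measure with $\rho\le\rho^g$, and the choice $z=1$ gives $\rho\ge\rho^f$.

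Fix $\G$, $z$ and such a $Z$, and let $Y=\E[Z|\G]$. By Jensen's inequality $U(zY)$ is integrable. On $\{Y>0\}$ the ratio $Z/Y$ has conditional mean one. Each conditional law of $(X,Z/Y)$ given $\G$ can be realized on $\Omega$, so we may apply \eqref{eq:rho} to it with $zY$ in place of $z$. After multiplying by $Y$ we obtain
\[
\E[ZX|\G]-\frac{\E[U(zZ)|\G]-U(zY)}{z}\le Y\rho(X|\G)\quad\text{a.s.}
\]
This also holds on $\{Y=0\}$, where $Z=0$ a.s. Hence
\[
\E[ZX]-\frac{\E[U(zZ)]-U(z)}{z}\le\E[Y\rho(X|\G)]-\frac{\E[U(zY)]-U(z)}{z}\le\rho(\rho(X|\G)),
\]
and $\rho$ is acceptance consistent.

($3\Rightarrow2$) The divergence $\alpha$ of $\rho$ satisfies $D_g\le\alpha\le D_f$. If $|X|\le a$, the supremum in Theorem \ref{th:lacker}(1) may be restricted to measures with $\alpha(Q|P)\le2a$. Their densities satisfy $\E[g(Z)]\le2a$, so they are uniformly integrable. Thus $\rho$ is continuous under bounded a.s.\ convergence, and parts (2) and (3) of Theorem \ref{th:lacker} apply.

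($2\Rightarrow1$) Splitting off one coordinate at a time by \eqref{eq:super} gives $S_g\le\alpha\le D_f$.
\end{proof}

The next two lemmas are used, respectively, to rule out and to construct solutions of \eqref{eq:bellman}. For a generator $f$, define the nondecreasing function
\[
\psi_f(t)=\frac{f(e^t)}{e^t-1},\qquad t>0.
\]

\begin{lemma} \label{le:necessary}
Let $U$ and $b$ be as in Theorem \ref{th:sandwich}(4). Then $g'(1)=0$, and
\begin{align}
\psi_g(t)\le b(ze^t)-b(z),\qquad z,t>0. \label{eq:increment}
\end{align}
If also $f'(1)=0$, then $b(1)=0$, $g\le U\le f$, and for $s>0$ and $t\ge0$,
\begin{align}
\psi_g(s+t)\le\psi_f(s)+|b(e^{-t})|,\qquad e^{-t}|b(e^{-t})|\le\int_0^1|b(z)|\,dz\le f(0). \label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
Each $b(y)$ is a subgradient of $U$ at $y$. Thus $b$ is nondecreasing, and \eqref{eq:bellman} gives
\[
z\,g(y/z)\le(b(y)-b(z))(y-z),\qquad y,z>0.
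\]
This contains \eqref{eq:increment}. Apply it in both orders to consecutive points $e^{k/n}$, $0\le k\le n$, and sum, to get $n\,g(e^{\pm1/n})/|e^{\pm1/n}-1|\le b(e)-b(1)$. Therefore $g'(1)=0$.

If $f'(1)=0$, then $b(1)(y-1)+g(y)\le U(y)\le f(y)$ forces $b(1)=0$ and $g\le U$. By \eqref{eq:bellman} and convexity,
\[
\psi_g(s+t)+b(e^{-t})\le\frac{U(e^s)-U(e^{-t})}{e^s-e^{-t}}\le\frac{U(e^s)}{e^s-1}\le\psi_f(s).
\]
Finally, $|b|=-b$ is nonincreasing on $(0,1]$, and its integral is $U(0)\le f(0)$.
\end{proof}

\begin{lemma} \label{le:construct}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose $\Gamma:\R\to\R$ satisfies $\Gamma(0)=0$, $\int_0^\infty|\Gamma(-t)|e^{-t}dt<\infty$, and $\Gamma(s+t)-\Gamma(s)\ge\omega(t)$ for $s\in\R$ and $t\ge0$. Set $b(z)=\Gamma(\log z)$ and $U(x)=\int_1^xb(u)\,du$. Then $U$ is finite, continuous and convex on $[0,\infty)$, and
\[
U(zw)-U(z)-b(z)(zw-z)\ge z\left|\int_1^w\omega(|\log u|)\,du\right|,\qquad z>0,\ w\ge0.
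\]
\end{lemma}

\begin{proof}
The function $b$ is nondecreasing and integrable near $0$, and the left side equals $z\int_1^w(b(zu)-b(z))\,du$.
\end{proof}

\section{Superadditivity up to a constant} \label{se:constant}

We first explain why a constant must be allowed.

\begin{proposition} \label{pr:exact}
If $f$ is a generator and $D_f$ is superadditive, then $f$ is a multiple of $f_1$.
\end{proposition}

\begin{proof}
By Theorem \ref{th:sandwich} and Lemma \ref{le:necessary}, $f'(1)=0$ and \eqref{eq:bellman} holds with $U=g=f$. At a point $w\ne1$ where $f$ is differentiable, put $\kappa(w)=(wf'(w)-f(w))/(w-1)$. Taking $y=zw$ and letting $z\to1$ gives
\[
(z-1)(w-1)\kappa(w)+o(|z-1|)\ge z\,b(z)(w-1).
\]
Divide by $|w-1|$ and add the inequalities for two such points $w_-<1<w_+$. We get $(z-1)(\kappa(w_+)-\kappa(w_-))+o(|z-1|)\ge0$, for both signs of $z-1$. So $\kappa$ is a.e.\ constant, and integrating $(f(w)/w)'=\kappa(w-1)/w^2$ gives $f=\kappa f_1$.
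\end{proof}

With a constant, the class is much larger, and it can be described completely.

\begin{theorem} \label{th:equiv}
For a generator $f$, the following are equivalent:
\begin{enumerate}
\item $f\prec Cf$ for some $C<\infty$.
\item There are a superadditive divergence $\alpha$ and $C<\infty$ with $D_f\le\alpha\le CD_f$.
\item There are an acceptance consistent law invariant risk measure $\rho$ and $C\in(0,\infty)$ with $C\rho^f(X/C)\le\rho(X)\le\rho^f(X)$ for all $X\in L^\infty$.
\item For some $A<\infty$, the following three conditions hold:
\begin{enumerate}
\item[(a)] $0<f(1+s)\le Af(1+t)$ whenever $0<|s|\le2|t|\le1/2$.
\item[(b)] $\psi_f(s)/s\le A\,\psi_f(t)/t$ whenever $0<s\le t$.
\item[(c)] $x\,f(f(x))\le Af(x)^2$ for all sufficiently large $x$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (a) says that $f$ is roughly symmetric and doubling near $1$. Condition (b) says that $f(x)/((x-1)\log x)$ is almost increasing on $(1,\infty)$. For the rest of the section we write $\psi=\psi_f$, and $\lesssim$ hides constants depending only on $f$. We begin by restating (c).

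\begin{lemma} \label{le:c}
Condition (c) holds for some $A$ if and only if
\begin{align}
\psi(s+t)\lesssim\psi(s)+e^t,\qquad s>0,\ t\ge0. \label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
The function $\ell(x)=f(x)/x$ is continuous, nondecreasing and unbounded on $[1,\infty)$. It satisfies $\ell(x)\le\psi(\log x)$ for $x>1$ and $\psi(\log x)\le2\ell(x)$ for $x\ge2$. Condition (c) reads $\ell(x\ell(x))\le A\ell(x)$, and this follows from \eqref{eq:c} with $e^s=x$ and $e^t=\ell(x)$.

Conversely, suppose (c) holds for $x\ge x_0\ge2$. Let $x$ be the least number with $x\ge\max(e^s,x_0)$ and $\ell(x)\ge e^t$. Then $e^{s+t}\le x\ell(x)$, and so
\[
\psi(s+t)\le2\ell(x\ell(x))\le2A\ell(x)\le2A\max\{\psi(s),\ell(x_0),e^t\}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:equiv}]
Since $\rho^{Cf}(X)=C\rho^f(X/C)$, the first three statements are equivalent by Theorem \ref{th:sandwich}.

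($1\Rightarrow4$) Take $U$ and $b$ from Theorem \ref{th:sandwich}. Lemma \ref{le:necessary} gives $f'(1)=0$, $b(1)=0$ and $f\le U\le Cf$. By \eqref{eq:cross},
\[
\psi(s+t)\le C\psi(s)+Cf(0)e^t,
\]
which proves (c).

By \eqref{eq:increment} and convexity, for $s>0$ and integers $n\ge1$,
\[
n\psi(s)\le b(e^{ns})\le\frac{U(e^{2ns})}{e^{2ns}-e^{ns}}\le2C\psi(2ns).
\]
If $t\ge2s$, take $n=\lfloor t/(2s)\rfloor\ge t/(4s)$ to get $\psi(s)/s\le8C\psi(t)/t$. If $s\le t<2s$, monotonicity gives $\psi(s)/s\le2\psi(t)/t$. This proves (b).

For (a), let $F(t)$ and $m(t)$ be the larger and the smaller of $f(1+t)$ and $f(1-t)$. Fix $0<t\le1/2$ and a sign $\sigma$, and let $z=1+\sigma t/2\in[3/4,5/4]$. Both points $y=z(1\pm t/8)$ lie between $1$ and $1+\sigma t$. Adding \eqref{eq:bellman} for these two points gives $zF(t/8)\le2Cf(1+\sigma t)$, so
\begin{align}
F(t/8)\le3C\,m(t). \label{eq:sym}
\end{align}
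Next take $y=1-\sigma t$. By convexity $|b(z)|\le2U(1+\sigma t)/t\le2CF(t)/t$, so \eqref{eq:bellman} gives $zf(y/z)\le4CF(t)$. The number $y/z-1$ has sign $-\sigma$ and modulus at least $6t/5$. Using both signs, we find
\[
F(6t/5)\le6C\,F(t).
\]
Since $(6/5)^{16}>16$, it follows that $F(2t)\le3C(6C)^{16}m(t)$ for $t\le1/4$.

It remains to show that $f$ vanishes only at $1$. Otherwise, by \eqref{eq:sym}, its zero set is an interval $[a,a']$ with $a<1<a'<\infty$. Then $U=0$ on $[a,a']$, so $b(z)=0$ for $a<z<1$. For such $z$, \eqref{eq:bellman} gives $f(a'/z)=0$, which is a contradiction.

($4\Rightarrow1$) By (b) we have $\psi(0+)=0$, and we set $\psi(0)=0$. Define $\bar\psi(0)=0$ and
\[
\bar\psi(t)=t\sup_{0<s\le t}\frac{\psi(s)}{s},\qquad
\zeta(t)=\begin{cases}\bar\psi(t)&\text{if }0\le t\le1,\\ \bar\psi(1)\,t\,e^{(t-1)/2}&\text{if }t>1.\end{cases}
\]
Then $\psi\le\bar\psi\le A\psi$. The ratios $\bar\psi(t)/t$ and $\zeta(t)/t$ are nondecreasing, so $\bar\psi$ and $\zeta$ are superadditive functions. We claim that
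\begin{align}
\psi(s+t)\lesssim\bar\psi(s)+\zeta(t),\qquad s,t\ge0. \label{eq:split}
\end{align}
Applying \eqref{eq:c} twice, with $t/2$ in place of $t$, gives $\psi(s+t)\lesssim\psi(s)+e^{t/2}$; this extends to $s=0$ by letting $s\downarrow0$. It proves \eqref{eq:split} when $t\ge1$, and also when $t\le1\le s$ because $\psi(1)>0$. For $s,t\le1$, use the bound $\psi(2u)\lesssim\psi(u)$ on $(0,1]$ with $u=\max(s,t)$. That bound follows from (a) for small $u$, and from continuity and positivity for the remaining $u$.

Let $\Gamma(s)=\bar\psi(s)$ and $\Gamma(-s)=-\zeta(s)$ for $s\ge0$. Then
\[
\Gamma(s+t)-\Gamma(s)\gtrsim\psi(t),\qquad s\in\R,\ t\ge0.
\]
Indeed, if $s<0<s+t$ this is \eqref{eq:split}. Otherwise superadditivity bounds the increment below by $\bar\psi(t)$ or $\zeta(t)$, and $\zeta\gtrsim\psi$ by \eqref{eq:split}. Also $\int_0^\infty\zeta(t)e^{-t}dt<\infty$, so Lemma \ref{le:construct} applies. With $v=(1+w)/2$, it yields
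\[
U(zw)-U(z)-b(z)(zw-z)\gtrsim z\,|v-1|\,\psi(|\log v|)=
\begin{cases}z\,f(v)&\text{if }w\ge1,\\ z\,v\,f(1/v)&\text{if }w<1.\end{cases}
\]
In both cases the right side is $\gtrsim zf(w)$. For $w$ near $1$ this follows from (a). For large $w$ it follows from $\psi(s+1)\lesssim\psi(s)$, $s\ge1$. On the remaining compact set, which includes $w=0$, it follows from continuity and positivity.

Finally, $U\lesssim f$. For $x\ge1$ we have $U(x)\le(x-1)\bar\psi(\log x)\le Af(x)$. For $3/4\le x<1$, condition (a) gives
\[
U(x)\le(1-x)\,\bar\psi(\log(1/x))\le Axf(1/x)\le A^2f(x).
\]
On $[0,3/4]$ the function $U$ is bounded and $f\ge f(3/4)>0$. Thus a multiple of $U$ satisfies Theorem \ref{th:sandwich}(4), with $g=f$ and with some multiple of $f$ as the upper bound.
\end{proof}

\begin{corollary} \label{co:growth}
If a generator $f$ satisfies the conditions of Theorem \ref{th:equiv}, then there are $c,C>0$ such that
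\[
c\,x\log x\le f(x)\le x\exp\big(C\sqrt{\log x}\big)\qquad\text{for all large }x.
\]
\end{corollary}

\begin{proof}
The lower bound follows from (b). If $A\ge2$ is a valid constant in \eqref{eq:c}, iteration gives $\psi(nt)\le2A^ne^t$. Take $n=t=\lceil\sqrt{\log x}\,\rceil$.
\end{proof}

Both bounds are attained, as we will see in Section \ref{se:slow}.

\section{The threshold at $\chi^2$} \label{se:chi}

We now drop the requirement that $\alpha$ be comparable to an $f$-divergence. Some finiteness must be kept, since the divergence of the expectation is superadditive and is infinite whenever $\nu\ne\mu$. Write $\Ber(p)$ for the law on $\{0,1\}$ with mean $p$.

\subsection{Bounded densities}

For $M>1$, let $V_g(M)$ be the supremum of $S_g(\nu|\mu)$ over all $n$ and all pairs with $\nu\le M\mu$.

\begin{proposition} \label{pr:bounded}
For every generator $g$ and every $M>1$,
\[
V_g(M)\ge(M-1)\int_M^\infty\frac{g(x)}{x(x-1)^2}\,dx.
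\]
Equality holds if $g$ is $C^2$ on $(0,\infty)$ and $xg''(x)$ is nondecreasing.
\end{proposition}

\begin{proof}
Choose $1=z_0>z_1>\cdots>z_n>0$. Consider the martingale which moves from $z_k$ either to $z_{k+1}$ or to $M$, and is absorbed at $M$. It is at $z_k$ at time $k$ with probability $(M-1)/(M-z_k)$, and it then jumps to $M$ with probability $(z_k-z_{k+1})/(M-z_{k+1})$. Keeping only these jumps in \eqref{eq:mart} gives
\[
V_g(M)\ge(M-1)\sum_{k=0}^{n-1}\frac{z_k\,g(M/z_k)}{(M-z_k)(M-z_{k+1})}\,(z_k-z_{k+1}).
\]
Refine the partition and then let $z_n\downarrow0$. We obtain $V_g(M)\ge v(1)$, where
\[
v(z)=(M-z)\int_0^z\frac{u\,g(M/u)}{(M-u)^2}\,du.
\]
The substitution $x=M/u$ turns $v(1)$ into the stated expression.

Now make the additional assumption on $g$. We may suppose $v(1)<\infty$. Since $g(1+t)=O(t^2)$, the function $v$ is continuous and nonnegative on $[0,M]$, and it is $C^2$ on $(0,M)$. The function
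\[
\kappa(w)=\frac{wg'(w)-g(w)}{w-1}=\frac1{w-1}\int_1^wug''(u)\,du,\qquad\kappa(1)=g''(1),
\]
is nondecreasing, and $\partial_z[zg(y/z)]=-(y-z)\kappa(y/z)/z$. Differentiating the identity $(M-z)v'(z)+v(z)=zg(M/z)$ gives $v''(z)=-\kappa(M/z)/z$. Hence, for $y,z\in(0,M)$,
\[
\partial_z\big[v(y)-v(z)-v'(z)(y-z)+zg(y/z)\big]=\frac{y-z}{z}\,\big(\kappa(M/z)-\kappa(y/z)\big).
\]
The bracket on the left is therefore largest at $z=y$, where it vanishes. By continuity it is nonpositive for $y\in\{0,M\}$ as well. A martingale with values in $[0,M]$ is absorbed at the endpoints, so any such martingale satisfies
\[
\E\big[v(Z_k)+Z_{k-1}g(Z_k/Z_{k-1})\,\big|\,Z_0,\ldots,Z_{k-1}\big]\le v(Z_{k-1}).
\]
Summing over $k$ and using $v\ge0$ gives $V_g(M)\le v(1)$.
\end{proof}

\begin{theorem} \label{th:dom}
For a generator $g$, the following are equivalent:
\begin{enumerate}
\item $g\prec f$ for some generator $f$.
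\item There is a superadditive divergence $\alpha\ge D_g$ such that $\alpha(\nu|\mu)<\infty$ whenever $\nu$ has a bounded density with respect to $\mu$.
\item $V_g(M)<\infty$ for some $M>1$, or equivalently for every $M>1$.
\item $g(1+t)=O(t^2)$ as $t\to0$, and $\int_1^\infty g(x)x^{-3}dx<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
($1\Rightarrow2$) This follows from Theorem \ref{th:sandwich}.

($2\Rightarrow3$) Let $M>1$ and $\nu\le M\mu$. The kernel sending $1$ to $\nu$ and $0$ to $(M\mu-\nu)/(M-1)$ maps $\Ber(1)$ to $\nu$ and $\Ber(1/M)$ to $\mu$. Hence $S_g(\nu|\mu)\le\alpha(\nu|\mu)\le\alpha(\Ber(1)|\Ber(1/M))$, and $V_g(M)$ is finite for every $M$.

($3\Rightarrow4$) Suppose $V_g(M)<\infty$ for one $M$. The integral converges by Proposition \ref{pr:bounded}. Fix $\delta\in(0,1)$ with $(1+\delta)^2\le M$, and let $0<t\le\delta$. Let $Z_k$ be a product of independent factors equal to $1\pm t$ with equal probabilities, stopped at the first time $\tau$ when $|Z_k-1|\ge\delta$. Then $Z_k\le M$ and $\tau<\infty$ a.s., so
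\[
\delta^2\le\E[(Z_\tau-1)^2]=t^2\,\E\sum_{k\le\tau}Z_{k-1}^2\le2t^2\,\E\sum_{k\le\tau}Z_{k-1}.
\]
By \eqref{eq:mart} and monotone convergence, $V_g(M)\ge\delta^2(g(1+t)+g(1-t))/(4t^2)$.

($4\Rightarrow1$) Put $c_k=2^{-k}g(2^{k+2})$. Then $\sum_kc_k2^{-k}<\infty$, and for some $K>0$,
\begin{align}
g(x)\le Kf_1(x)+\sum_{k\ge1}c_k(x-2^k)^+,\qquad x\ge0. \label{eq:hinge}
\end{align}
Here the first term dominates $g$ on $[0,4]$, and the $k$th summand dominates it on $[2^{k+1},2^{k+2}]$. Choose $m_k\in[1,2^k]$ tending to infinity so slowly that $\sum_kc_km_k2^{-k}<\infty$. Define
\[
W_k(x)=\sum_{j\ge0}(x-m_k2^{jk})^++\sum_{j\ge1}(m_k2^{-jk}-x)^+,
\]
and let $b_k$ be its right derivative. Every interval $(z,2^kz]$ contains a point $\xi$ of the form $m_k2^{jk}$, $j\in\mathbb Z$. The summand with its kink at $\xi$ exceeds its tangent line at $z$ by $(y-\xi)^+$, and the other summands are convex. Therefore
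\[
W_k(y)-W_k(z)-b_k(z)(y-z)\ge(y-2^kz)^+.
\]
Also $f_1(y)-f_1(z)-(y-z)\log z=zf_1(y/z)$.

On $[0,1]$ we have $W_k\le W_k(0)\le2m_k2^{-k}$, and $|b_k(z)|\le W_k(0)/z$ for $0<z<1$. On $[1,m_k)$ both $W_k$ and $b_k$ vanish. Thus $U=Kf_1+\sum_kc_kW_k$ converges locally uniformly and is a generator, and $b=K\log+\sum_kc_kb_k$ converges pointwise. By \eqref{eq:hinge} this pair satisfies \eqref{eq:bellman}, so $g\prec U$.
\end{proof}

\subsection{Moments of acceptance consistent risk measures}

A discrete version of the martingale in Proposition \ref{pr:bounded} constrains every acceptance consistent risk measure. No comparison with an $f$-divergence is assumed in this subsection, and divergences need not be simplified.

\begin{proposition} \label{pr:general}
Let $\alpha$ be the divergence of an acceptance consistent law invariant risk measure. Then, for every $q\in(0,1)$,
\[
(1-q)\int_0^{1/2}\alpha\big(\Ber(1/2)\,|\,\Ber(\epsilon)\big)\,d\epsilon\le\alpha\big(\Ber(1)\,|\,\Ber(q)\big).
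\]
\end{proposition}

\begin{proof}
First, \eqref{eq:super} holds on finite spaces. Indeed, if $\rho_\mu(h)\le0$ and $\rho_{K^\mu_x}(h_x)\le0$ for every $x$, then acceptance consistency shows that $h(x)+h_x(y)$ has nonpositive risk under $\mu(dx)K^\mu_x(dy)$. Integrating it against $\nu(dx)K^\nu_x(dy)$ and taking suprema gives \eqref{eq:super}.

Let $\nu(k)=2^{-k}$ for $1\le k\le n$ and $\nu(n+1)=2^{-n}$, and let $\mu=q\nu+(1-q)\delta_{n+1}$. Encode a point $T\in\{1,\ldots,n+1\}$ by the $n$ indicators $1_{\{T=k\}}$, $k\le n$. The event $\{T\ge k\}$ has $\nu$-probability $2^{1-k}$. Given this event, the $k$th indicator has law $\Ber(1/2)$ under $\nu$ and law $\Ber(\epsilon_k)$ under $\mu$, where
\[
\epsilon_k=\frac{q2^{-k}}{q2^{1-k}+1-q}\le\frac{2^{-k}}{1-q}.
\]
Write $d(\epsilon)=\alpha(\Ber(1/2)|\Ber(\epsilon))$. By \eqref{eq:super} and Theorem \ref{th:lacker}(1),
\[
\sum_{k=1}^n2^{1-k}d(\epsilon_k)\le\alpha(\nu|\mu)\le\alpha(\Ber(1)|\Ber(q)).
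\]
Flipping a bit with a fixed probability preserves $\Ber(1/2)$, so $d$ is nonincreasing on $(0,1/2]$. With $\epsilon_0=1/2$, the sequence $\epsilon_k$ decreases to $0$, and hence
\[
\int_0^{1/2}d(\epsilon)\,d\epsilon\le\sum_{k\ge1}\epsilon_{k-1}d(\epsilon_k)\le\frac1{1-q}\sum_{k\ge1}2^{1-k}d(\epsilon_k). \qedhere
\]
\end{proof}

The right side of the proposition has a direct meaning. If $P(A)=1-q$, cash additivity gives
\begin{align}
\alpha(\Ber(1)|\Ber(q))=-\lim_{\lambda\to\infty}\rho(-\lambda1_A). \label{eq:relief}
\end{align}
This is the supremum of the sure losses which can be offset by a gain on $A$. We borrow a term from \cite{beckstead} for the case where it is always infinite.

\begin{definition}
A risk measure $\rho$ is \emph{reckless} if $\rho(-\lambda1_A)\to-\infty$ as $\lambda\to\infty$ for every event $A$ with $P(A)>0$.
\end{definition}

A \emph{Young function} is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ which is not identically zero. Its Orlicz heart $\HH^\Phi$ consists of those $X$ with $\E[\Phi(c|X|)]<\infty$ for all $c>0$. It is a Banach lattice under the Luxemburg norm $\|\cdot\|_\Phi$; see \cite{cl} for risk measures on these spaces.

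\begin{theorem} \label{th:orlicz}
For a Young function $\Phi$, the following are equivalent:
\begin{enumerate}
\item Some acceptance consistent law invariant risk measure which is not reckless has a nondecreasing real-valued extension to $\HH^\Phi$.
\item $\int_a^\infty x\,\Phi(x)^{-1}dx<\infty$ for some $a>0$.
\end{enumerate}
In this case $\rho$ may be chosen so that the extension is convex and cash additive, and so that $\inf_\lambda\rho(-\lambda1_A)>-\infty$ whenever $P(A)<1$.
\end{theorem}

\begin{proof}
($1\Rightarrow2$) There are $\delta,K>0$ such that $\rho(X)\le K$ for all $X\in L^\infty$ with $\E[\Phi(|X|/\delta)]\le1$. Otherwise we could find $X_n\in L^\infty$ with $\|X_n\|_\Phi\le2^{-n}$ and $\rho(X_n)\ge n$, and the extension would be infinite at $\sum_n|X_n|\in\HH^\Phi$. We claim that
\begin{align}
\rho(\delta x1_B)\le K(1+2\epsilon\Phi(x))\qquad\text{if }x>0\text{ and }P(B)=\epsilon\in(0,1/2]. \label{eq:indicator}
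\end{align}
This is clear if $\Phi(x)\le1$. Otherwise let $m=\lceil2\epsilon\Phi(x)\rceil$, and let $Y_1,\ldots,Y_m$ be independent, equal to $\delta x$ with probability $1/\Phi(x)$ and to $0$ otherwise. Each has risk at most $K$. Conditioning on one summand at a time, acceptance consistency gives $\rho(\sum_iY_i)\le mK$. The sum is at least $\delta x$ with probability at least $1-e^{-2\epsilon}\ge\epsilon$. Monotonicity and law invariance now yield \eqref{eq:indicator}.

It follows that
\[
\alpha(\Ber(1/2)|\Ber(\epsilon))+K\ge\frac{\delta x}2-2K\epsilon\Phi(x)\ge\frac{\delta x}4
\qquad\text{if }\ 0<\epsilon\le\min\left\{\frac12,\frac{\delta x}{8K\Phi(x)}\right\}.
\]
Since $\rho$ is not reckless, \eqref{eq:relief} and Proposition \ref{pr:general} show that the left side is integrable over $\epsilon\in(0,1/2)$. By the layer cake formula, the minimum on the right is integrable over $x>0$. As $x/\Phi(x)$ is nonincreasing, (2) follows.

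($2\Rightarrow1$) Let $\Phi^*(y)=\sup_{x\ge0}(xy-\Phi(x))$, and let $\xi(y)$ be the length of the interval $\{x\ge0:\Phi(x)\le xy\}$. Then $\Phi^*(y)\le y\,\xi(y)$, and Tonelli's theorem gives
\[
\int_1^\infty\frac{\Phi^*(y)}{y^3}\,dy\le\int_1^\infty\frac{\xi(y)}{y^2}\,dy=\int_0^\infty\min\left\{1,\frac{x}{\Phi(x)}\right\}dx<\infty.
\]
So $g=f_1+(\Phi^*-\Phi^*(2))^+$ is a generator satisfying Theorem \ref{th:dom}(4), and $g\prec f$ for some generator $f$. Let $\rho$ be given by \eqref{eq:rho}. Its divergence is at most $D_f$, so \eqref{eq:relief} is finite for every $q\in(0,1)$.

Now let $X\in\HH^\Phi$. Each density $Z$ in \eqref{eq:rho} has $\E[g(Z)]\le\E[U_z(Z)]<\infty$. By Young's inequality $ZX$ is integrable, and
\[
\E[ZX-U_z(Z)]\le\E[ZX-g(Z)]\le\E[\Phi(|X|)]+\Phi^*(2).
\]
The choice $Z=1$ bounds the supremum below by $\E X$. Thus \eqref{eq:rho} itself defines the required extension.
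\end{proof}

In particular, the theorem allows $L^r$ exactly when $r>2$. If $\Phi(x)$ is comparable to $x^2(\log x)^\gamma$ for large $x$, the condition is $\gamma>1$.

\section{Examples} \label{se:examples}

\subsection{Power divergences}

By Corollary \ref{co:growth}, no power divergence of order $p>1$ is comparable to a superadditive divergence. By Theorem \ref{th:dom}, those of order $p<2$ are dominated by one which is finite on bounded densities. The next result finds how much larger the order of an upper bound must be. We do not claim that the constant is optimal.

\begin{theorem} \label{th:power}
Let $p,q>1$. Then $f_p\prec Cf_q$ for some $C<\infty$ if and only if $p+1/q<2$. In this case there is a superadditive divergence $\alpha$ with
\[
D_{f_p}\le\alpha\le\frac{q-p}{2-p-1/q}\,D_{f_q}.
\]
\end{theorem}

\begin{proof}
Put $a=p-1$ and $c=q-1$, and if $c>a$ put $\theta=ac/(c-a)$. The condition $p+1/q<2$ is equivalent to the pair of conditions $c>a$ and $\theta<1$.

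Suppose $f_p\prec Cf_q$. By \eqref{eq:cross} there are $k,K>0$ such that
\[
|b(e^{-t})|\ge k\,e^{a(s+t)}-Ke^{cs},\qquad s\ge1,\ t\ge0.
\]
If $c\le a$ and $t$ is large, the right side is unbounded in $s$, which is impossible. So $c>a$. For large $t$, choose $s$ with $Ke^{cs}=(k/2)e^{a(s+t)}$. This bounds $|b(e^{-t})|$ below by a positive multiple of $e^{\theta t}$. Since $b$ is integrable on $(0,1)$, we must have $\theta<1$.

Conversely, suppose $c>a$ and $\theta<1$. Let $e_\gamma(t)=(e^{\gamma t}-1)/\gamma$, which is superadditive in $t\ge0$ and nondecreasing in $\gamma>0$. Since $a/c+a/\theta=1$, convexity of the exponential gives
\[
e_a(s+t)\le e_c(s)+e_\theta(t),\qquad s,t\ge0.
\]
Set $\Gamma(s)=e_c(s)$ and $\Gamma(-s)=-e_\theta(s)$ for $s\ge0$. As $c,\theta>a$, it follows that $\Gamma(s+t)-\Gamma(s)\ge e_a(t)$ for all $s\in\R$ and $t\ge0$. Because $e_a(|\log u|)\ge|f_p'(u)|$, Lemma \ref{le:construct} gives \eqref{eq:bellman} with $g=f_p$.

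The resulting $U$ equals $f_q$ on $[1,\infty)$. On $[0,1]$ it equals $f_r$, defined by \eqref{eq:power} with $r=1-\theta\in(0,1)$. Now
\[
\gamma f_\gamma(x)=\frac{x^\gamma-x}{\gamma-1}-(x-1)
\]
is nondecreasing in $\gamma$, by convexity of $\gamma\mapsto x^\gamma$. Hence $U\le(q/r)f_q$, and $q/r=(q-p)/(2-p-1/q)$. Theorem \ref{th:sandwich} completes the proof.
\end{proof}

For instance, the joint $\chi^2$-divergence controls the sum of the conditional power divergences of order $p>1$, uniformly in $n$, exactly when $p<3/2$.

\subsection{Generators close to $x\log x$} \label{se:slow}

Let $f$ be a generator comparable to $(x-1)^2$ on $[0,2]$. Then condition (a) of Theorem \ref{th:equiv} holds, and $\psi_f(t)$ is comparable to $t$ near $0$.

Suppose $f(x)$ is comparable to $x(\log x)^p$ for $x\ge2$, where $p>0$. Then (c) holds, and (b) holds exactly when $p\ge1$.

Suppose instead that $f(x)$ is comparable to $x\exp(a(\log x)^\gamma)$ for $x\ge2$, where $a>0$ and $0<\gamma<1$. Then (b) holds, and with $L=\log x$ we have
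\[
\log\frac{xf(f(x))}{f(x)^2}=a\big(L+aL^\gamma+O(1)\big)^\gamma-aL^\gamma+O(1)=(a^2\gamma+o(1))L^{2\gamma-1}+O(1).
\]
So $D_f$ is comparable to a superadditive divergence exactly when $\gamma\le1/2$, whatever the value of $a$.

\subsection{Bayesian prediction}

Let $\nu$ be the law of a sequence of observations. Suppose a forecaster predicts with a mixture $\mu=w\nu+(1-w)\nu'$, which gives the true law prior weight $w\in(0,1)$. Then $\nu\le M\mu$ with $M=1/w$, and every pair with $\nu\le M\mu$ has this form. The quantity $S_g(\nu|\mu)$ is the total expected error of the one-step forecasts, measured by $D_g$. For relative entropy, Solomonoff's bound \cite{solomonoff,hutter} says that it is at most $\log M$.

Theorem \ref{th:dom} identifies all generators for which a bound depending only on $w$ exists. For the power divergences of order $1<p<2$, Proposition \ref{pr:bounded} gives the best such bound, and
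\[
V_{f_p}(M)\sim\frac{M^{p-1}}{p(p-1)(2-p)},\qquad M\to\infty.
\]
The worst error for a single observation is $D_{f_p}(\Ber(1)|\Ber(1/M))\sim M^{p-1}/(p(p-1))$. Thus, as $w\to0$, an unlimited number of observations costs only a factor $1/(2-p)$ more than one. For $\chi^2$ there is no bound at all: for the pair in the proof of Proposition \ref{pr:general}, with $q=w$, the expected error at step $k$ tends to $(1-w)/(2w)>0$.

\end{document}
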